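# Multi-Class Classification from Single-Class Data without Confidences

Claude

*Autonomous unpublished manuscript*

## Abstract

Does learning a multi-class classifier from a single class require confidences? We prove that it does not when the class-posterior probabilities come from a softmax network and no two classes have the same distribution. The density ratio between unlabeled data and one class already determines the posterior probabilities of all $K$ classes, up to the names of the unseen ones. This holds for every input density and for networks of any depth built from arithmetic, roots, exponentials and the error function, including tanh, SiLU and GELU networks and transformers. Minimizing one binary logistic loss learns the whole classifier at a polynomial rate, with excess cross-entropy risk $O(\log n/n)$ for almost every true network. For well-conditioned linear logits on $\mathbb R^d$ and an unknown smooth input distribution, we show that the minimax rate is $K^2d/n$ up to a logarithm, and we give a quasi-polynomial-time algorithm. We also give an explicit bound for wide two-layer networks. Finally, when the log-density of the inputs is itself such a network, the unlabeled data can be dropped too: a sample from one class suffices.

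## 1 Introduction

Examples are often easy to collect for one class and hard to collect for the others. Weakly supervised learning fills the gap with side information, such as unlabeled data [5, 6, 7] or confidence scores [1, 2, 3, 4].

Cao et al. [1] asked whether the data of one class can yield a classifier for all $K$ classes. Their solution, single-class confidence (SC-Conf) classification, attaches the whole vector of class-posterior probabilities to each instance. A noise-robust variant tolerates inaccurate vectors whose largest entry is in the right place. It uses unlabeled data to estimate the weight $\phi(x)=p(x)/p(x\mid y=1)$, where class 1 is the observed class. In both versions, an annotator must know the Bayes-optimal label of every training point.

We remove the annotator. In ***single-class and unlabeled (SC-U) classification***, the learner receives only a sample from one class and an unlabeled sample. For example, a retailer has its own customer records and a census, and wants to know how everyone else divides among its competitors. Such data appear to support only the binary decision "ours or not". However, if the posterior is a softmax with logits $g_1,\dots,g_K$, then
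$$\phi(x)=p(y=1)\sum_{y=1}^K e^{g_y(x)-g_1(x)}.$$
We show that for a large family of networks this sum can be taken apart in only one way. The weight estimated in [1] therefore contains the entire classifier.

Our contributions are as follows.

- We prove that deep softmax networks are identifiable from SC-U data under any input density, and that empirical risk minimization (ERM) attains the parametric rate, up to a logarithm, for almost every true network (Theorems 1 and 2).
- For linear logits and an unknown input distribution, we determine the minimax rate and give an efficient algorithm. We extend the explicit analysis to nonlinear logits of small curvature (Theorems 3–5).
- We extend the network results to learning from one class with no other data, given a model for the input density (Theorem 6).

The price is that the model must contain the true posterior, which the basic SC-Conf bound does not require. Some restriction on the posterior is unavoidable (Remark 1).

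## 2 Related Work

**Multi-Class Classification.** Let $p(x,y)$ be a density on $\mathbb R^d\times[K]$, $K\ge2$, with class priors $\pi_y$. We call $g^*:\mathbb R^d\to\mathbb R^K$ its logits if $p(\cdot\mid x)=\operatorname{softmax}g^*(x)$. Let $R$ be the cross-entropy risk, and write $g^\sigma=(g_{\sigma(y)})_y$ for a permutation $\sigma$. Since the names of unseen classes cannot be learned, we measure
$$\mathcal E(g)=\min_\sigma R(g^\sigma)-R(g^*)=\min_\sigma\mathbb E_{p(x)}\mathrm{KL}\big(\operatorname{softmax}g^*\,\|\,\operatorname{softmax}g^\sigma\big).$$
By Pinsker's inequality, the best relabeling of $g$ has misclassification rate within $\sqrt{2\mathcal E(g)}$ of the Bayes error.

**Confidence-Based Classification.** Positive-confidence learning [2, 3] uses the number $p(y=1\mid x)$ to separate class 1 from the rest. Its multi-class extensions [1, 4] use all $K$ probabilities. Lemma 1 below implies that, for our networks, the first of these functions determines the others up to order.

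**Positive-Unlabeled Learning.** Identification through a logistic model is classical in the binary case [5]. The closest statistical work is that of Liu et al. [6], who model the unlabeled density as a mixture of two log-linear tilts of the positive density and prove identifiability and asymptotic normality. Existing multi-class methods use labeled data from $K-1$ classes [7], or several unlabeled mixtures with an anchor region for each class [8]. We know of no earlier guarantee for many unseen, overlapping classes with neural logits.

**Mixture Models.** For linear logits, identifiability reduces to that of exponential-family mixtures [9]. If the observed class is also Gaussian, the problem is a Gaussian location mixture, with known tensor algorithms [10] and minimax rates for fixed $K$ [11]. Janzamin et al. [12] decompose averaged derivatives, which they compute from score functions of the input density. We use the same kind of tensor, but never estimate the input density or its score.

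**Independence of Exponentials.** Borel [13] proved the analogue of Lemma 1 for entire functions, which excludes tanh and attention. Our proof uses the differential-algebra method of Ax [14] and Rosenlicht [15]. Its main step is a structure theorem of the kind studied by Rothstein and Caviness [16].

## 3 SC-U Classification

Write $q(x)=p(x\mid y=1)$. We observe independent samples $x_1,\dots,x_n\sim q$ and $x_1^u,\dots,x_n^u\sim p(x)$, with $n\ge2$. The norm $\|\cdot\|_s$ is that of $L^s(q)$.

For $f:\mathbb R^d\to\mathbb R^K$, let $S_f=\sum_y e^{f_y}$. With $f_y^*=g_y^*-g_1^*+\log\pi_1$, Bayes' rule gives
$$p(x,y)=q(x)e^{f_y^*(x)},\qquad \phi=S_{f^*}.\tag{1}$$

### 3.1 Identifiability

**Definition 1.** The *log-free* functions on $\mathbb R^d$ form the smallest class that contains the constants and coordinates and is closed under sums, products, $u\mapsto e^u$, $u\mapsto\operatorname{erf}(u)$, and rational powers of everywhere positive functions. A vector-valued $f$ is log-free if its components are. It is *nondegenerate* if no difference $f_i-f_j$ with $i\ne j$ is constant.

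Log-free functions are real-analytic. They include networks with sigmoid, tanh, SiLU or GELU units, convolutions, residual connections, softmax attention, and layer normalization with a positive stabilizer. For such logits, nondegeneracy means exactly that the class-conditional distributions are distinct.

**Lemma 1.** *If $f$ is log-free and nondegenerate, then $e^{f_1},\dots,e^{f_K}$ are linearly independent over $\mathbb R$. If, in addition, $h$ is log-free with at most $K$ components and $S_h=S_f$ on a set of positive measure, then $h=f^\sigma$ for some $\sigma$.*

**Theorem 1.** *Let two joint densities, with $K$ and $K'$ classes, have nondegenerate log-free logits. If they share $p(x)$ and $p(x\mid y=1)$, then $K=K'$, and they coincide after a permutation of the classes $2,\dots,K$.*

The proofs are in Appendix A. The idea is that two classes can be merged into one logit only by taking $\log(e^{g_i}+e^{g_j})$, and no composition of the permitted operations computes this logarithm. The two networks need not have the same architecture.

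**Remark 1.** Neither hypothesis can be dropped. Unseen classes with the same distribution can exchange prior mass freely. With the softplus $\operatorname{sp}(x)=\log(1+e^x)$, the logits
$$(0,\ x+\operatorname{sp}(x),\ 3x)\qquad\text{and}\qquad(0,\ x,\ 2x+\operatorname{sp}(x))$$
generate identical SC-U data under any common $p(x)$. The first Bayes classifier predicts all three classes, while the second predicts only two.

ReLU networks need a general-position condition, as $(0,x,-x)$ and $(0,|x|,-|x|)$ show. Let $g$ be continuous and piecewise affine, with finitely many polyhedral pieces. Call it *regular* on an open convex set $U$ if:

- no $g_i-g_j$ with $i\ne j$ is constant on a nonempty open subset of $U$;
- the points of $U$ where $g$ is nondifferentiable and has two equal components form a set of codimension at least two.

The second condition holds for almost every choice of output biases.

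**Proposition 1.** *Theorem 1 also holds for regular logits if $p(x)$ is positive on $U$ and zero elsewhere.*

### 3.2 Estimation Error Bound

We fit the density ratio with the logistic form of Bregman ratio matching [17]:
$$\hat L(\psi)=\frac1n\sum_{i=1}^n\log\big(1+\psi(x_i)\big)+\frac1n\sum_{i=1}^n\log\Big(1+\frac1{\psi(x_i^u)}\Big).\tag{2}$$
This is the binary logistic loss for telling the two samples apart. It controls
$$H^2(\psi)=\mathbb E_q\frac{(\sqrt\psi-\sqrt\phi)^2}{1+\psi}.$$

**Lemma 2.** *Let the positive functions $\psi_\xi$ be indexed by a compact subset of a ball of radius $r$ in $\mathbb R^M$, and let one of them be $\phi$. Suppose $|\log\psi_\xi(x)-\log\psi_{\xi'}(x)|\le\ell(x)|\xi-\xi'|$, where $0<\bar\ell:=\mathbb E_q\ell+\mathbb E_p\ell<\infty$. With probability at least $1-\delta$, every minimizer $\hat\psi$ of (2) satisfies*
$$H^2(\hat\psi)\le\varepsilon_n:=\frac2n\Big(M\log\big(1+2nr\bar\ell/\delta\big)+\log(2/\delta)+2\Big).$$

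The next lemma turns an accurate sum into accurate summands.

**Lemma 3.** *Let $f_\xi(x)$ be real-analytic on $\mathbb R^M\times\mathbb R^d$ and log-free in $x$ for each $\xi$. Let $q$ have compact support $\mathcal X$, let $\Xi$ be compact, and let $f_{\xi^*}$ be nondegenerate. There are $C$ and $\alpha\in(0,1]$ such that*
$$\min_\sigma\sup_{x\in\mathcal X}|f_\xi^\sigma(x)-f_{\xi^*}(x)|\le C\|S_{f_\xi}-S_{f_{\xi^*}}\|_2^{\alpha}\qquad(\xi\in\Xi).$$
*One can take $\alpha=1$ unless $\xi^*$ lies in a null set that depends only on the family $f$.*

Now fix an architecture $g_\theta(x)$ that is log-free in $(\theta,x)\in\mathbb R^N\times\mathbb R^d$, a compact set $\Theta$ of weights, and a lower bound $0<\pi_0\le\pi_1$. Put $f_{\theta,b}=(g_{\theta,y}-g_{\theta,1}+b)_y$. The SC-U classifier is $g_{\hat\theta}$, where $(\hat\theta,\hat b)$ minimizes $\hat L(S_{f_{\theta,b}})$ over $\Theta\times[\log\pi_0,0]$.

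**Theorem 2.** *Let $p(x)$ be any density with bounded support, and let the true logits $g_{\theta^*}$, $\theta^*\in\Theta$, be nondegenerate. There are $C$ and $\alpha\in(0,1]$, independent of $n$ and $\delta$, such that with probability at least $1-\delta$,*
$$\mathcal E(g_{\hat\theta})\le C\Big(\frac{\log(n/\delta)}n\Big)^{\alpha}.$$
*Moreover, $\alpha=1$ unless $\theta^*$ lies in a Lebesgue-null set that depends only on the architecture.*

The proofs are in Appendix B. The weights themselves need not be identifiable. For almost every network, the excess misclassification rate is $O_p(\sqrt{\log n/n})$. Up to the logarithm, this is the order of the estimation error bound that [1] obtains from $n$ exact confidence vectors. Our constant depends on the instance and is not explicit, which motivates Section 4.

**Remark 2.** One confidence vector is enough to name the classes. At $q$-almost every point the $K$ posterior probabilities are distinct, and the proof gives uniform convergence on $\mathcal X$. Matching the two rankings at one such point recovers the permutation with probability tending to one.

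## 4 Minimax-Optimal and Efficient SC-U Classification

Fix $B\ge2$. In this section and Appendices C–E, the constants $c,C>0$ and those in $O(\cdot)$ depend only on $B$.

### 4.1 Minimax Rate for Linear Logits

Let $\mathcal Q$ consist of the laws of $X=X_0+G/B$, with $G\sim N(0,I_d)$ independent of $X_0$, such that $\mathbb Ee^{\langle v,X\rangle}\le Be^{B|v|^2}$ for all $v$. This is a nonparametric class of smoothed sub-Gaussian distributions. The learner does not know which $q\in\mathcal Q$ it faces.

Let $\mathcal F$ consist of the maps $f_y(x)=\langle w_y,x\rangle+b_y$ with
$$|w_y|\le B,\qquad |b_y+\log K|\le B,\qquad W^\top W\succeq B^{-2}I_K,$$
where $W$ has columns $v_y=(1,w_y)\in\mathbb R^{d+1}$. The classes thus overlap, are roughly balanced, and have affinely independent weights. The number of classes may be as large as $d+1$.

**Theorem 3.**

*(a) Let $q\in\mathcal Q$ and $f^*\in\mathcal F$, and let $\hat f$ minimize $\hat L(S_f)$ over $\mathcal F$. With probability at least $1-\delta$,*
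$$\mathcal E(\hat f)\le C\,\frac{K^2d\log(nd/\delta)}n.$$

*(b) Let $d\ge2K$. For every estimator $\hat f$ there is an instance with $q=N(0,I_d)$ and $f^*\in\mathcal F$ on which, with probability at least $1/7$,*
$$\mathcal E(\hat f)\ge c\min\{1,\ K^2d/n\}.$$

The proof is in Appendix C. The model has about $Kd$ parameters, so the usual benchmark for labeled data is $Kd/n$. Losing all supervision outside one class costs a factor $K$ over this benchmark, up to a logarithm.

### 4.2 Efficient Recovery from the Density Ratio

Let $\bar\nabla=(1,\partial_1,\dots,\partial_d)$, where the first entry is the identity operator, and define $T(h)=\mathbb E_q[\bar\nabla^{\otimes3}h]$. By (1),
$$T(\phi)=\sum_y\pi_yv_y^{\otimes3}.\tag{3}$$
We can therefore differentiate an estimated ratio, average over the observed class, and decompose the result. Starting from $\hat w_y=0$, with $t=\lceil C\log K\rceil$, repeat the following steps on fresh data.

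1. Fit $\phi$ by least squares with the functions $x^\beta e^{\langle\hat w_y,x\rangle}$, where $y\in[K]$ and $x^\beta$ is a monomial of degree less than $t$.
2. Average $\bar\nabla^{\otimes3}$ of the fitted function over single-class data.
3. Decompose the average and update the $\hat w_y$.

Each round halves the error bound, so the degree $t$ does not depend on the target accuracy.

**Theorem 4.** *Let $q\in\mathcal Q$, $f^*\in\mathcal F$ and $0<\varepsilon<1$. Using $(2d)^{O(\log K)}\varepsilon^{-O(1)}$ samples and real arithmetic operations, the algorithm returns $\hat f$ with $\mathcal E(\hat f)\le\varepsilon$ with probability at least $0.9$.*

Appendix D specifies the steps and gives the proof.

### 4.3 Nonlinear Logits of Small Curvature

Theorem 1 relies on exact algebraic structure. In high dimension, an approximate version holds without it. Let $q=N(0,I_d)$ and $0\le\eta\le1$. Let $\mathcal F_\eta$ consist of all $C^2$ maps $f$ with
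$$|\nabla f_y|\le B,\qquad\|\nabla^2f_y\|_{\rm op}\le\eta,\qquad|\mathbb E_qf_y+\log K|\le B,\qquad\mathbf 1\mathbf 1^\top+\operatorname{Cov}_q(f)\succeq B^{-2}I_K.$$
Then $\mathcal F_0=\mathcal F$, while $\mathcal F_\eta$ is nonparametric for $\eta>0$.

**Theorem 5.** *If $f^*,h\in\mathcal F_\eta$, then*
$$\mathcal E(h)\le CK\big(\|S_h-\phi\|_2^2+\eta\big).$$
*In particular, ERM over a subclass of $\mathcal F_\eta$ whose ratios satisfy Lemma 2 has $\mathcal E\le CK(\sqrt{\varepsilon_n}+\eta)$ with probability at least $1-\delta$.*

The proof is in Appendix E. As an example, take two-layer networks with logits $b_y+m^{-1/2}\sum_{i=1}^m a_{yi}\,s(\langle u_i,x\rangle+c_i)$. Suppose that the $|a_{yi}|$, the derivatives $|s'|,|s''|$, and the operator norm of $[u_1,\dots,u_m]$ are bounded. Their gradients are then bounded and their curvature is $O(m^{-1/2})$. This includes softplus, so within this class the ambiguity of Remark 1 costs only $O(K/\sqrt m)$.

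## 5 SC-Only Classification

We now drop the unlabeled sample. Let $\mathcal X$ be a known bounded open set, and let $p(x)\propto e^{u_{\theta^*}(x)}$ on $\mathcal X$, where both $u_\theta$ and $g_\theta$ are log-free architectures. A truncated Gaussian with unknown mean and covariance is one example of such an input model. Set
$$Z_\theta=\int_{\mathcal X}e^{u_\theta}\operatorname{softmax}_1(g_\theta)\,dx,\qquad f_{\theta,y}=g_{\theta,y}-g_{\theta,1}-u_\theta+\log Z_\theta.$$
The density of the observed class is then
$$q_\theta=1/S_{f_\theta}\quad\text{on }\mathcal X.\tag{4}$$
Its reciprocal is again a sum of exponentials, and $\operatorname{softmax}f_\theta=\operatorname{softmax}g_\theta$.

**Theorem 6.** *Let $\Theta\ni\theta^*$ be compact and $g_{\theta^*}$ nondegenerate. Let $\hat\theta$ maximize $\sum_i\log q_\theta(x_i)$ over $\Theta$, using only the single-class sample. Then the bound of Theorem 2 holds, with $\alpha=1$ for Lebesgue-almost every $\theta^*$.*

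The proof is in Appendix F. Here the unknown permutation may also move class 1.

**Remark 3.** The input model is a real assumption. If every class is Gaussian, one class says nothing about the means of the others. In that case $p(x)$ is a Gaussian mixture, whose logarithm is not log-free by Lemma 1.

## 6 Conclusion

For log-free softmax networks, one class and unlabeled data determine all classes, and ERM learns them without confidences. With a log-free input model, one class alone suffices. For linear logits, the statistical cost is a factor $K$, up to a logarithm.

The results have limits. The network theorems assume a correctly specified model and a global minimizer, and the constants in Theorems 2 and 6 are not explicit. For ReLU networks we prove only identifiability. Whether Theorem 4 holds with a fully polynomial running time remains open. We report no experiments.

## A Proof of Lemma 1, Theorem 1 and Proposition 1

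We use the following published result.

**Fact** ([14]; [15, Proposition 4]). Let $F\supset\mathbb R$ be a field, let $c_1,\dots,c_r\in\mathbb R$ be linearly independent over $\mathbb Q$, and let $y_i\in F^\times$ and $v\in F$. If $\sum_ic_i\,dy_i/y_i=dv$ in the module $\Omega_{F/\mathbb R}$ of Kähler differentials, then every $y_i$ is algebraic over $\mathbb R$.

*Proof of Lemma 1.* The functions $(a,v)\mapsto\langle\nabla(f_i-f_j)(a),v\rangle$ are analytic and nonzero. Hence there is a line on which every difference remains nonconstant, and we may take $d=1$, with variable $t$.

Work in the fraction field of the real-analytic functions on $\mathbb R$. Following the formulas for the $f_j$, build a tower
$$\mathbb R(t)=F_0\subset\dots\subset F_m=F,\qquad F_k=F_{k-1}(z_k),$$
that contains every $f_j$ and $e^{f_j}$. Each step is of one of three types:

- $z_k$ is algebraic over $F_{k-1}$;
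- $k\in I$: $z_k=e^{u_k}$ is transcendental over $F_{k-1}$, with $u_k\in F_{k-1}$;
- $k\in J$: $z_k=\int_0^{u_k}e^{-s^2}ds$ is transcendental over $F_{k-1}$, with $u_k$ and $v_k=e^{-u_k^2}$ in $F_{k-1}$.

Every $F_k$ is closed under differentiation.

**Claim.** *If $h$ and $e^h$ lie in $F$, then $h\in\mathbb R+\sum_{l\in I}\mathbb Qu_l$.*

We use induction on $m$. For such $h$, put $\omega(h)=d(e^h)/e^h-dh\in\Omega_{F/\mathbb R}$. This form is closed and additive in $h$, and it vanishes for constant $h$. Define
$$\omega_l=\omega(u_l)\quad(l\in I),\qquad \nu_k=dz_k-v_k\,du_k,\quad\alpha_k=\omega(-u_k^2)\quad(k\in J).$$
The induction hypothesis for $F_{k-1}$ gives $\alpha_k=\sum_lq_{kl}\omega_l$ with rational $q_{kl}$. For each $k$ some $q_{kl}$ is nonzero, since $u_k$ is nonconstant. Also,
$$d\nu_k=du_k\wedge dv_k=(dz_k-\nu_k)\wedge\alpha_k.$$

The forms $dt$ and $dz_k$, $k\in I\cup J$, are a basis of $\Omega_{F/\mathbb R}$. Each $du_k$ is a combination of earlier basis elements, so $dt,\omega_l,\nu_k$ are also a basis. Let $\iota$ be the $F$-linear functional with $\iota(da)=a'$. It sends $dt$ to 1 and annihilates $\omega(h)$, $\omega_l$ and $\nu_k$. Thus
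$$\omega(h)=\sum_la_l\omega_l+\sum_kb_k\nu_k,\qquad a_l,b_k\in F.$$
Taking the exterior derivative gives
$$0=\sum_lda_l\wedge\omega_l+\sum_kdb_k\wedge\nu_k+\sum_kb_k(dz_k-\nu_k)\wedge\alpha_k.\tag{5}$$
Contracting (5) with $\iota$ gives
$$0=\sum_l\Big(a_l'+\sum_kb_kq_{kl}z_k'\Big)\omega_l+\sum_kb_k'\nu_k.$$
So each $b_k$, and then each $a_l+\sum_kb_kq_{kl}z_k$, is a real constant. Substituting this into (5) leaves $\sum_{k,l}b_kq_{kl}\,\nu_k\wedge\omega_l=0$. These wedge products are linearly independent. Therefore every $b_k$ is zero and every $a_l$ is real.

Choose a $\mathbb Q$-basis $c_1=1,c_2,\dots,c_r$ of the span of 1 and the $a_l$. Write $Na_l=\sum_in_{li}c_i$ with integers $n_{li}$ and $N\ge1$. Put $y_1=e^{Nh}\prod_lz_l^{-n_{l1}}$ and $y_i=\prod_lz_l^{-n_{li}}$ for $i>1$. Then
$$\sum_ic_i\,dy_i/y_i=N\,d\Big(h-\sum_la_lu_l\Big).$$
By the Fact, $y_1$ is algebraic over $\mathbb R$, hence constant. So $Nh-\sum_ln_{l1}u_l$ is constant, which proves the Claim.

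By the Claim, for some integer $N$ each $e^{f_j}$ is a positive multiple of a Laurent monomial in the functions $e^{u_l/N}$, $l\in I$. These functions are algebraically independent. The monomials are distinct by nondegeneracy, so they are linearly independent.

For the second assertion, $S_h=S_f$ holds everywhere by analyticity. Group the components of $f$ and $h$ modulo constants. By linear independence, the two sides agree within each group. The components of $f$ occupy $K$ different groups, so each of these contains exactly one component of $h$, and the two are equal. ∎

*Proof of Theorem 1.* Let $f$ and $h$ be the normalized logits in (1), and assume $K'\le K$. Then $S_f=S_h$ almost everywhere on $\{q>0\}$, so $h=f^\sigma$. The first component is the only constant one, so $\sigma(1)=1$. Equation (1) now identifies the joint densities. ∎

*Proof of Proposition 1.* Take a finite hyperplane arrangement on whose cells the normalized logits $f$ and $h$ are affine. On each cell in $U$, Lemma 1 gives $h=f^\sigma$ for a unique $\sigma$. Let two cells, with permutations $\sigma$ and $\sigma'$, share a facet in $U$.

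If both maps are affine across the facet, then $\sigma=\sigma'$. Otherwise, one map is nondifferentiable on the whole relative interior of the facet. By regularity, its components are distinct at some point there. At that point $f^\sigma=h=f^{\sigma'}$ by continuity, so again $\sigma=\sigma'$.

A generic segment joins any two cells through facets. Hence one permutation works throughout $U$, and we conclude as in Theorem 1. ∎

## B Proof of Lemmas 2 and 3 and Theorem 2

*Proof of Lemma 2.* We use the standard exponential-moment argument for likelihood estimators; see [18]. Fix $\psi$ and let
$$a=\mathbb E_q\sqrt{\frac{1+\phi}{1+\psi}},\qquad b=\mathbb E_p\sqrt{\frac{1+1/\phi}{1+1/\psi}}.$$
Since $p=\phi q$ and $(1+\psi)(1+\phi)-(1+\sqrt{\psi\phi})^2=(\sqrt\psi-\sqrt\phi)^2$,
$$\frac{a+b}2=\mathbb E_q\left[\frac{1+\phi}2\sqrt{1-\frac{(\sqrt\psi-\sqrt\phi)^2}{(1+\psi)(1+\phi)}}\right]\le1-\frac{H^2(\psi)}4.$$
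Thus $\mathbb E\exp\{-\frac n2(\hat L(\psi)-\hat L(\phi))\}=(ab)^n\le e^{-nH^2(\psi)/2}$.

Take a parameter net $\mathcal N$ of mesh $\delta/(n\bar\ell)$ and size at most $(1+2nr\bar\ell/\delta)^M$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$, every $\psi$ in the net satisfies
$$H^2(\psi)\le\hat L(\psi)-\hat L(\phi)+\frac2n\log\frac{2|\mathcal N|}\delta.$$

Each summand of (2) is 1-Lipschitz in $\log\psi$. So, with probability at least $1-\delta/2$, $\hat L$ is $(2\bar\ell/\delta)$-Lipschitz in $\xi$. The integrand of $H^2$ is $2(1+\phi)$-Lipschitz in $\log\psi$, so $H^2$ is $2\bar\ell$-Lipschitz in $\xi$. Apply the displayed bound at the net point nearest to the minimizer, and use $\hat L(\hat\psi)\le\hat L(\phi)$. The rounding costs at most $4/n$. ∎

*Proof of Lemma 3.* Write $S_\xi=S_{f_\xi}$. The function $G(\xi)=\|S_\xi-S_{\xi^*}\|_2^2$ is real-analytic, being the integral of an analytic function over a compact set. Let $Z$ be its zero set. By Lemma 1, $f_\xi$ is a permutation of $f_{\xi^*}$ for every $\xi\in Z$. Since $f$ is Lipschitz on compact sets, it suffices to prove
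$$\operatorname{dist}(\xi,Z)\le CG(\xi)^{\alpha/2}\qquad(\xi\in\Xi).\tag{6}$$
For some $\alpha\in(0,1]$, this is the Łojasiewicz inequality [19], which holds for every real-analytic $G\ge0$ with nonempty zero set and every compact $\Xi$.

It remains to obtain $\alpha=1$. Define the *rank* at $\xi$ as the dimension of the span of the functions $\partial_{\xi_i}S_\xi$, and let $k$ be its maximum. If $k=0$, then $Z=\mathbb R^M$ and there is nothing to prove. Call $\xi^*$ *good* if the rank is $k$ at every $\xi$ with $S_\xi=S_{\xi^*}$.

*Almost every point is good.* Choose $a_1,\dots,a_k\in\mathbb R^d$ such that $P(\xi)=(S_\xi(a_i))_{i\le k}$ is a submersion at some point. Its critical set $\mathcal C$ is null by analyticity, and $P(\mathcal C)$ is null by Sard's theorem. Since $P$ is a submersion off $\mathcal C$, the set $P^{-1}(P(\mathcal C))$ is null too. Every point outside it is good.

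*A good point satisfies (6) with $\alpha=1$.* Fix $\xi_0\in Z$, and choose the evaluation points so that $P$ is a submersion at $\xi_0$. Take local coordinates $(u,v)$ on a product of balls, with $u=P(\xi)$ and $\xi_0=(u_0,v_0)$.

We have $\ker DS\subset\ker DP$, and the two kernels are equal because $k$ is the maximal rank. So $S$ depends only on $u$ in this chart. Hence $(u_0,v)\in Z$, and $\operatorname{dist}(\xi,Z)\le C|u-u_0|$.

The derivatives $\partial_{u_i}S$ at $u_0$ are linearly independent analytic functions, so they are linearly independent in $L^2(q)$. Therefore $\sqrt{G(\xi)}\ge c|u-u_0|$ near $\xi_0$. This proves (6) near each point of $Z$, and compactness extends it to $\Xi$. ∎

*Proof of Theorem 2.* Take $\xi=(\theta,b)$. On the support of $q$, the candidate ratios are uniformly bounded above and away from zero, and their logarithms are uniformly Lipschitz in $\xi$. Lemma 2 therefore gives $\|S_{\hat\xi}-\phi\|_2^2\le C\log(n/\delta)/n$. Hoeffding's lemma gives
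$$\mathrm{KL}(\operatorname{softmax}a\,\|\,\operatorname{softmax}a')\le\tfrac12\max_y|a_y-a_y'|^2,$$
so Lemma 3 yields the bound.

Changing $b$ multiplies $S_\xi$ by a constant, so whether $(\theta^*,b)$ is good does not depend on $b$. By Fubini's theorem, almost every $\theta^*$ is good for all $b$, and in particular for $b=\log\pi_1$. ∎

## C Proof of Theorem 3

For $q\in\mathcal Q$ we have $\|\langle v,X\rangle\|_s\le C\sqrt s\,|v|$ for $s\ge1$. The convex function $A(w)=\log\mathbb E_qe^{\langle w,X\rangle}$ is bounded in absolute value by $C$ on $\{|w|\le3B\}$, so it is $C$-Lipschitz on $\{|w|\le2B\}$. For $f\in\mathcal F$, we have $\mathbb E_qe^{f_y}\ge c/K$ and $\|e^{f_y}\|_8\le C/K$.

We first relate the risk to the logits. For any $h$, let $\Delta=h^\sigma-f^*$. The inequality $\log z\le z-1$ gives
$$\mathcal E(h)\le\sum_y\mathbb E_q\big[e^{f_y^*}(e^{\Delta_y}-1-\Delta_y)\big]\le\frac12\sum_y\mathbb E_q\big[\Delta_y^2(e^{f_y^*}+e^{h_{\sigma(y)}})\big].$$
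If all these exponentials have $L^2(q)$ norm at most $C/K$, then
$$\mathcal E(h)\le\frac CK\sum_y\|\Delta_y\|_4^2.\tag{7}$$

**Lemma 4.** *If $h$ is a finite sum of polynomials times exponentials of linear functions, then $\|T(h)\|_F\le C\|h\|_{4/3}$.*

*Proof.* Let $V$ be a symmetric tensor of order $l\le3$ with $\|V\|_F=1$, and let $\mathrm{He}_l$ be the Hermite tensor. Integration by parts in $G$ gives
$$\mathbb E\langle V,\nabla^lh(X)\rangle=B^l\,\mathbb E\big[h(X)\langle V,\mathrm{He}_l(G)\rangle\big].$$
By Gaussian hypercontractivity, the last factor has $L^4$ norm at most $3^{l/2}\sqrt{l!}$. Apply Hölder's inequality and $\|T(h)\|_F^2=\sum_l\binom3l\|\mathbb E\nabla^lh\|_F^2$. ∎

**Lemma 5.** *For $f,f'\in\mathcal F$, we have $\min_\sigma\sum_y\|f_y-f'_{\sigma(y)}\|_4^2\le CK^2\|S_f-S_{f'}\|_{4/3}^2$.*

*Proof.* Put $\lambda_i=K\,\mathbb E_qe^{f_i}\in[c,C]$, and use primes for the quantities of $f'$. Let
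$$D=K\,T(S_f-S_{f'})=\sum_i\lambda_iv_i^{\otimes3}-\sum_j\lambda_j'(v_j')^{\otimes3},\qquad\tau=\|D\|_F.$$
By Lemma 4, it suffices to bound the left side by $C\tau^2$.

Let $u_i$ be the columns of $W(W^\top W)^{-1}$. This matrix has norm at most $B$, and $\langle u_i,v_k\rangle=\mathbf 1\{i=k\}$. Let $e_0$ be the first basis vector of $\mathbb R^{d+1}$, and put $a_{ij}=\lambda_j'\langle v_j',u_i\rangle$. Define
$$z_{ij}=D(u_i,u_j',\cdot)=\lambda_i\langle v_i,u_j'\rangle v_i-a_{ij}v_j',$$
$$\kappa_i=D(u_i,u_i,e_0)=\lambda_i-\sum_j\lambda_j'\langle v_j',u_i\rangle^2.$$
Both $\sum_{i,j}|z_{ij}|^2$ and $\sum_i\kappa_i^2$ are at most $B^4\tau^2$.

*Slopes.* Since $a_{ij}(v_i-v_j')=z_{ij}-\langle z_{ij},e_0\rangle v_i$,
$$\sum_{i,j}a_{ij}^2|w_i-w_j'|^2\le C\tau^2.$$
For all but $C\tau^2$ indices $i$ we have $|\kappa_i|\le\lambda_i/2$, and hence $\sum_ja_{ij}^2\ge c$. So the distances $m_i=\min_j|w_i-w_j'|\le2B$ satisfy $\sum_im_i^2\le C\tau^2$.

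The $w_i$ are $(\sqrt2/B)$-separated, so those with $m_i<1/(2B)$ have distinct nearest neighbors. At most $C\tau^2$ indices remain, and we match them arbitrarily. After relabeling, $\sum_i|w_i-w_i'|^2\le C\tau^2$.

*Intercepts.* Put $s_i=\sum_j\langle v_j'-v_j,u_i\rangle^2$, so that $\sum_is_i\le C\tau^2$. The formula for $\kappa_i$ gives
$$|\lambda_i-\lambda_i'|\le|\kappa_i|+C(\sqrt{s_i}+s_i).$$
The left side is bounded, so the term $s_i$ can be absorbed into $C\sqrt{s_i}$. Hence $\sum_i(\lambda_i-\lambda_i')^2\le C\tau^2$. As $b_i=\log(\lambda_i/K)-A(w_i)$, we also get $\sum_i(b_i-b_i')^2\le C\tau^2$. The moment bound for linear functions finishes the proof. ∎

*Proof of (a).* Apply Lemma 2 with $M=K(d+1)$, $r\le CK$ and $\ell(x)=\sqrt{1+|x|^2}$, for which $\bar\ell\le C\sqrt d$. With $\hat\psi=S_{\hat f}$, Hölder's inequality gives
$$\|\hat\psi-\phi\|_{4/3}\le H(\hat\psi)\,\Big\|\sqrt{1+\hat\psi}\,\big(\sqrt{\hat\psi}+\sqrt\phi\big)\Big\|_4\le CH(\hat\psi).$$
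By (7) and Lemma 5, $\mathcal E(\hat f)\le CKH^2(\hat\psi)\le CK^2d\log(nd/\delta)/n$. ∎

*Proof of (b).* Let $a^2=c_0\min\{1/d,K^2/n\}$ for a small constant $c_0\le1/4$. Take equal priors and $p(x\mid y)=N(w_y,I_d)$, where $w_y=e_y-e_1+\zeta_y$. Here $\zeta_y=0$ for odd $y$, and $\zeta_y\in\{0\}^K\times\{\pm a\}^{d-K}$ for even $y$. The signs form a vector $\omega$ of length $M=\lfloor K/2\rfloor(d-K)\ge Kd/6$.

These instances lie in $\mathcal F$. Indeed, $|w_y|^2\le3$ and $b_y=-\log K-|w_y|^2/2$. For $z\in\mathbb R^K$ with coordinate sum $s$, we have $|z|\le|z-se_1|+|s|\le\sqrt2|Wz|$.

*Neighboring instances are hard to distinguish.* The law of the single-class sample does not depend on $\omega$. Jensen's inequality gives $\phi_\omega\ge\exp(\langle K^{-1}\sum_yw_y,x\rangle-3/2)$, so $\|1/\phi_\omega\|_2\le C$. If $\omega$ and $\omega'$ differ in one sign, then $\|\phi_\omega-\phi_{\omega'}\|_4\le Ca/K$, and therefore
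$$\chi^2(p_\omega\|p_{\omega'})=\mathbb E_q\frac{(\phi_\omega-\phi_{\omega'})^2}{\phi_{\omega'}}\le\frac{Ca^2}{K^2}\le\frac{Cc_0}n.$$
For small $c_0$, the laws of the data are within total variation $1/2$. By Assouad's lemma, every estimator $\hat\omega$ has expected Hamming error at least $M/4$ for some $\omega$. For that $\omega$, its error is at least $M/8$ with probability at least $1/7$.

*The posteriors are separated.* For posterior functions, define the pseudometric $\rho(r,r')=\min_\sigma\mathbb E_q\sum_y|r_y-r'_{\sigma(y)}|$. Let $r,r'$ belong to $\omega,\omega'$. Fix $\sigma$ and an even $j$, and put $i=j-1$ and $s_j=|\zeta_j-\zeta_j'|\le1$. The function
$$\log(r_i/r'_{\sigma(i)})-\log(r_j/r'_{\sigma(j)})$$
is affine. Its slope has norm $s_j$ if $\sigma$ fixes $i$ and $j$. Otherwise, the first $K$ coordinates of the slope form a nonzero integer vector. In both cases the function has absolute value at least $s_j/2$ with $q$-probability at least $1/2$.

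Also $\mathbb E_q[1/r_y]\le CK$, so $r_i,r_j\ge c/K$ with probability at least $3/4$. On the intersection of the two events,
$$|r_i-r'_{\sigma(i)}|+|r_j-r'_{\sigma(j)}|\ge cs_j/K.$$
If $\zeta_j$ and $\zeta_j'$ differ in $N_j$ signs, then $s_j=2a\sqrt{N_j}\ge2aN_j/\sqrt d$. Summing over $j$ gives
$$\rho(r_\omega,r_{\omega'})\ge\frac{ca}{K\sqrt d}\operatorname{Ham}(\omega,\omega').$$

*Conclusion.* Let $\hat r=\operatorname{softmax}\hat f$, and let $\hat\omega$ minimize $\rho(r_{\hat\omega},\hat r)$. Then $\rho(r_\omega,\hat r)\ge\rho(r_\omega,r_{\hat\omega})/2$. For some $\omega$, this is at least $ca\sqrt d$ with probability at least $1/7$. The Cauchy–Schwarz and Pinsker inequalities give $\rho(r_\omega,\hat r)^2\le2\,\mathbb E_q[1/\phi_\omega]\,\mathcal E(\hat f)$. Hence $\mathcal E(\hat f)\ge ca^2d$ on this event. ∎

## D Proof of Theorem 4

The decomposition step is the standard whitening and random-contraction method; see [10].

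**Lemma 6.** *Let $\hat T$ be symmetric with $\|\hat T-T(\phi)\|_F\le\tau$, and suppose $\gamma:=K^4\delta^{-2}\tau\le c$. In polynomial time one can compute $(\hat w_y,\hat\pi_y)$ such that, with probability at least $1-\delta$ and after relabeling, $|\hat w_y-w_y|+|\log(\hat\pi_y/\pi_y)|\le C\gamma$ for every $y$.*

*Proof.* Write $\hat T=T(\phi)+D$ and $\Pi=\operatorname{diag}(\pi_y)$. By (3), the matrix $\hat T(e_0,\cdot,\cdot)$ is within $\tau$ of $W\Pi W^\top$, whose $K$th eigenvalue is at least $c/K$. Its top $K$ eigenpairs give a matrix $U$ with
$$U^\top\hat T(e_0,\cdot,\cdot)U=I_K,\qquad\|U\|_{\rm op}^2\le CK.$$
The square matrix $V=U^\top W\Pi^{1/2}$ satisfies $\|VV^\top-I\|_{\rm op}\le CK\tau$. So it is within $CK\tau$ of an orthogonal matrix $O$.

Draw $z\sim N(0,I_{d+1})$ and let $\Lambda=\operatorname{diag}\langle v_y,z\rangle$. By Gaussian anti-concentration and Markov's inequality, with probability at least $1-\delta$ the entries of $\Lambda$ are $(c\delta/K^2)$-separated, $\|\Lambda\|_{\rm op}\le C\sqrt{K/\delta}$, and $\|D(z,\cdot,\cdot)\|_F\le C\tau/\sqrt\delta$. Then
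$$\|U^\top\hat T(z,\cdot,\cdot)U-O\Lambda O^\top\|_{\rm op}\le CK^{3/2}\delta^{-1/2}\tau.$$
By the Davis–Kahan theorem, the unit eigenvectors $s_y$ of the first matrix satisfy $|V^\top s_y-e_y|\le C\gamma$, up to order and sign.

Put $u_y=Us_y$, and output $\hat v_y=\hat T(u_y,u_y,\cdot)=(1,\hat w_y)$ and $\hat\pi_y=\langle\hat v_y,u_y\rangle^{-2}$. Neither depends on the sign of $s_y$. We have
$$\hat v_y=\sum_i(V^\top s_y)_i^2\,v_i+D(u_y,u_y,\cdot)=v_y+O(\gamma).$$
Since $\sqrt{\pi_y}\,|u_y|\le C$, we also have $\sqrt{\pi_y}\langle\hat v_y,u_y\rangle=(V^\top s_y)_y+O(\gamma)=1+O(\gamma)$. ∎

*Proof of Theorem 4.* We show by induction that round $i=0,1,\dots$ starts with $|\hat w_y-w_y|\le B2^{-i}$, after relabeling. This holds for $i=0$. Put $\tau_i=c_1K^{-4}8^{-i}$ and $\delta_i=2^{-i}/100$, with $c_1$ small.

*Approximation.* In $\phi=\sum_ye^{b_y}e^{\langle\hat w_y,x\rangle}e^{\langle w_y-\hat w_y,x\rangle}$, replace the last factor by its Taylor polynomial of degree $t-1$. The result $h^\circ$ lies in the span used in Step 1, with a coefficient vector of Euclidean norm at most a constant $C_1$. The Taylor remainder of $e^s$ is at most $|s|^te^{|s|}/t!$, so Hölder's inequality gives
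$$\|h^\circ-\phi\|_2\le C\big(C2^{-i}/\sqrt t\big)^t\le\tau_i,$$
provided the constant in $t=\lceil C\log K\rceil$ is large enough.

*Estimation.* Step 1 minimizes the empirical version of
$$\mathbb E_qh^2-2\mathbb E_ph=\|h-\phi\|_2^2-\|\phi\|_2^2$$
over the coefficient ball of radius $C_1$, to accuracy $\tau_i^2$. This is a convex quadratic problem. There are at most $K(d+1)^t$ basis functions. They and their partial derivatives of order at most three have $L^4(q)$ norms at most $(Ct)^{Ct}$. Since $K\le d+1$, both quantities are $(2d)^{O(\log K)}$.

By Chebyshev's inequality, $(2d)^{O(\log K)}\tau_i^{-4}\delta_i^{-1}$ samples estimate the objective uniformly within $\tau_i^2$, except with probability $\delta_i$. The solution then satisfies $\|\hat h-\phi\|_2\le2\tau_i$. The same number of fresh samples in Step 2 gives $\|\hat T-T(\hat h)\|_F\le\tau_i$, except with probability $\delta_i$. By Lemma 4, $\|\hat T-T(\phi)\|_F\le C\tau_i$.

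*Update.* Step 3 applies Lemma 6 with $\delta_i$. Its error is at most $CK^4\delta_i^{-2}\tau_i\le B2^{-i-1}$ for small $c_1$. This completes the induction, with total failure probability at most $3\sum_i\delta_i=0.06$.

Stop when $2^{-i}\le c\sqrt\varepsilon$. From $O(K/\varepsilon)$ more samples, compute $\hat A_y$, the logarithm of the empirical mean of $e^{\langle\hat w_y,x\rangle}$. With probability at least $0.96$, every $\hat A_y$ is within $c\sqrt\varepsilon$ of $A(\hat w_y)$. Return $\hat f_y=\langle\hat w_y,x\rangle+\log\hat\pi_y-\hat A_y$. Inequality (7) gives $\mathcal E(\hat f)\le\varepsilon$. ∎

## E Proof of Theorem 5

We compare the logits with Gaussian linear functions, following the idea of second-order Poincaré inequalities [20].

*A scalar estimate.* Let $|\nabla u|\le2B$ and $\|\nabla^2u\|_{\rm op}\le2\eta$. Put $\bar u=u-\mathbb Eu$ and $v=\operatorname{Var}u$, and define
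$$\Gamma(x)=\int_0^1\big\langle\nabla u(x),\ \mathbb E_G\nabla u(sx+\sqrt{1-s^2}\,G)\big\rangle\,ds.$$
The Gaussian covariance identity gives $\mathbb E[\bar uF(\bar u)]=\mathbb E[\Gamma F'(\bar u)]$ for polynomial or exponential $F$. In particular, $\mathbb E\Gamma=v$. Since $\Gamma$ is $C\eta$-Lipschitz, the Poincaré inequality gives $\|\Gamma-v\|_2\le C\eta$.

Let $m(s)=\mathbb Ee^{s\bar u}$. Gaussian concentration gives $1\le m(s)\le C$ on $[0,2]$. Hence
$$m'(s)=s\,\mathbb E[\Gamma e^{s\bar u}]=sv\,m(s)+O(\eta)\qquad(0\le s\le1).$$
Also, $\mathbb E\bar u^4=3\mathbb E[\Gamma\bar u^2]\le3\|\Gamma\|_2\|\bar u\|_4^2$. Together these give
$$\log\mathbb Ee^u=\mathbb Eu+\tfrac12\operatorname{Var}u+O(\eta),\qquad\|u\|_4^2\le6\|u\|_2^2+C\eta.\tag{8}$$

*Comparison.* Let $\tilde f,\tilde h$ be affine functions of a standard Gaussian in $\mathbb R^{2K}$ such that $(\tilde f,\tilde h)$ has the same mean and covariance as $(f^*(X),h(X))$. The Poincaré inequality bounds their slopes by $B$, so both lie in $\mathcal F$ for dimension $2K$.

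Expand $\|S_{f^*}-S_h\|_2^2$ into $4K^2$ terms $\pm\mathbb Ee^u$, where $u$ is a sum of two components. Each term has size at most $C/K^2$. By (8), it changes by a factor $1+O(\eta)$ when we pass to $(\tilde f,\tilde h)$. Therefore
$$\|S_{\tilde f}-S_{\tilde h}\|_2^2\le\|\phi-S_h\|_2^2+C\eta.$$
Apply Lemma 5 to $\tilde f$ and $\tilde h$. Second moments are the same for the two pairs, so for some $\sigma$,
$$\sum_y\|f_y^*-h_{\sigma(y)}\|_2^2\le CK^2\big(\|\phi-S_h\|_2^2+\eta\big).$$
The second part of (8), followed by (7), proves the first assertion.

For the second, the Cauchy–Schwarz inequality gives, with $\psi=S_h$,
$$\|\psi-\phi\|_2^2\le H(\psi)\,\big\|\sqrt{1+\psi}\,(\sqrt\psi+\sqrt\phi)(\psi-\phi)\big\|_2\le CH(\psi).$$
Now apply Lemma 2. ∎

## F Proof of Theorem 6

Let $h^2(\theta)=\int(\sqrt{q_\theta}-\sqrt q)^2dx$. For each fixed $\theta$,
$$\mathbb E\prod_i\sqrt{q_\theta(x_i)/q(x_i)}=\big(1-h^2(\theta)/2\big)^n\le e^{-nh^2(\theta)/2}.$$
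On $\Theta\times\mathcal X$, the function $\log q_\theta(x)$ is bounded and uniformly Lipschitz in $\theta$. The net argument of Lemma 2, with mesh $1/n$, gives $h^2(\hat\theta)\le C\log(n/\delta)/n$ with probability at least $1-\delta$. By (4) and boundedness,
$$\|S_{f_{\hat\theta}}-S_{f_{\theta^*}}\|_2^2\le Ch^2(\hat\theta).$$

The normalizer $Z_\theta$ is positive and real-analytic. So $f_\theta(x)$ is jointly analytic, and it is log-free in $x$ for each $\theta$. Moreover, $f_{\theta^*}$ is nondegenerate because $g_{\theta^*}$ is. Lemma 3 applies with $\xi=\theta$, and Hoeffding's lemma converts its conclusion into the risk bound, as in Theorem 2. ∎
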